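# Higher-Order Error Feedback Provably Beats Every Linear Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error feedback is the standard way to train with biased compressors. Fatkhullin, Tyurin and Richtárik (2023) showed that momentum makes EF21 batch-free on nonconvex problems, and that a second momentum improves one term of its complexity from $\varepsilon^{-3}$ to $\varepsilon^{-8/3}$. This term is absent from the known lower bound. We prove that neither a better analysis nor more momentum can remove it. Their double momentum method is optimal among all methods that combine EF14 or EF21 with a constant-coefficient linear filter on the workers and a zero-respecting server.

The obstacle is the *order* of the feedback. With feedback of order $m$ and momentum of degree $p$, we determine the optimal complexity in all problem parameters. Its middle term scales as $\varepsilon^{-2-2/k}$ with $k=\min\{2p,2m+1\}$. A new batch-free method that stores $k$ vectors attains it, and for $k\approx\log n$ it is within $O(\log^2 n)$ of the general lower bound for $n$ workers. We also show that the original method of Seide et al. (2014) converges without bounded gradients or bounded dissimilarity, and we find its exact complexity.

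## 1 Introduction

When a model is trained on many machines, sending gradients can take longer than computing them. The usual response is to compress each message and carry the lost part into later messages. This mechanism, error feedback, has many variants, each with its own upper bound. In the nonconvex stochastic setting, little is known about which differences between these bounds are real.

**1.1 Formalism.** A server and $n$ workers minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$

Worker $i$ can sample stochastic gradients of $f_i$. The functions $f_i$ may be nonconvex and arbitrarily different. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. Only messages from the workers to the server are compressed. We write $L$ for the smoothness constant, $\delta$ for the initial suboptimality and $\sigma^2$ for the gradient variance.

**1.2 One sample and one message per round.** *Sample complexity* is the number of stochastic gradients used by each worker. A *batch-free* method draws one sample and sends one compressed vector per round, so this number also counts its messages.

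As in Fatkhullin et al. (2023), a method may begin by sending one uncompressed minibatch gradient at $x^0$, which is not counted. Our lower bounds allow this initial batch to have any size. Our upper bounds use a size independent of $\varepsilon$.

## 2 Compression, Error Feedback, and the Middle Term

**Definition 1.** A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is *$\alpha$-contractive*, with $0<\alpha\le1$, if

$$\mathbb E\|\mathcal C(w)-w\|^2\le(1-\alpha)\|w\|^2\quad\text{for all }w .$$

Its randomness is fresh in each round and may be shared among the workers.

Top$K$ and unscaled Rand$K$ are examples with $\alpha=K/d$. To compare results, put

$$s=\frac{\alpha\sigma^2}{\varepsilon^2},\qquad 
\mathcal T_k=\frac{L\delta}{\alpha\varepsilon^2}\Big(1+s^{1/k}+\frac sn\Big),\qquad 
\mathcal T_\infty=\frac{L\delta}{\alpha\varepsilon^2}+\frac{L\delta\sigma^2}{n\varepsilon^4}.$$

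The middle term of $\mathcal T_2$ is $L\delta\sigma\alpha^{-1/2}\varepsilon^{-3}$. That of $\mathcal T_3$ is $L\delta\sigma^{2/3}\alpha^{-2/3}\varepsilon^{-8/3}$.

### 2.1 A short history

The first error feedback method, EF14, is due to Seide et al. (2014). Its distributed nonconvex analyses assume globally bounded gradients or globally bounded dissimilarity of the $\nabla f_i$ (Koloskova et al., 2020; Stich, 2020). In the strongly convex case, a bound at the optimum suffices (Beznosikov et al., 2020).

EF21 (Richtárik et al., 2021) avoids these assumptions, but the analysis of its stochastic version needs very large batches (Fatkhullin et al., 2021). Fatkhullin et al. (2023) removed the batches with momentum. They proved $O(\mathcal T_2)$ for EF21-SGDM and $O(\mathcal T_3)$ for the double momentum method EF21-SGD2M. EControl (Gao et al., 2024) is also batch-free, and its bound has an $\varepsilon^{-3}$ term. To our knowledge, $\mathcal T_3$ is the best published batch-free guarantee under these assumptions.

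The general lower bound is $\Omega(\mathcal T_\infty)$ (Huang et al., 2022; He et al., 2023). Their method NEOLITHIC comes within a logarithmic factor of it under bounded dissimilarity, using large batches and many rounds per gradient. Thomsen et al. (2026) give tight analyses of EF14 and EF21, but as far as we know these do not cover the complexities studied here.

### 2.2 Key issue: an unexplained middle term

At $s=n$, the ratio $\mathcal T_3/\mathcal T_\infty$ is of order $n^{1/3}$. Fatkhullin et al. (2023) point out the mismatch with the lower bound in their Section 3.4. They also leave open whether EF14 needs its extra assumptions (their Appendix K), and they prove the failure of EF21 without momentum only for an idealized version. This leaves three questions.

> *Is the middle term real? Would a third momentum, or some other filter, reduce it further? If not, what would?*

### 2.3 Prediction and noise shaping

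In signal processing, a higher-order feedback loop quantizes a slowly varying signal more accurately (Daubechies and DeVore, 2003; Güntürk, 2003). Our algorithm borrows this idea. Adikari and Draper (2021) used prediction to compress momentum vectors, and Tang et al. (2021) fed back the errors of two previous steps. EControl is a second-order loop in the sense defined below, and is the closest earlier algorithm. Our stability proof is a small-gain argument in the style of Zames (1966).

**Summary of contributions.**

- We prove a lower bound for linear feedback methods (Theorem 1). It shows that the bounds for EF21-SGDM and EF21-SGD2M are tight, and that no further linear momentum helps.
- We give a method with higher-order feedback that attains $\mathcal T_k$ for every $k\ge3$ (Theorem 2). Together, the two theorems give an exact hierarchy.
- We prove that the actual EF21-SGD fails with small batches (Proposition 1).
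- We find the exact complexity of EF14 under smoothness and bounded variance alone (Theorem 3).

**Table 1.** Sample complexities. Types are defined in Section 3.1, and $\zeta$ is the dissimilarity at the single point $x^0$.

| Method | Type $(m,p)$ | Earlier result | This paper |
|---|---|---|---|
| EF21-SGD | $(1,0)$ | idealized version needs large batches | needs batches of size $\Omega(\sigma^2/\varepsilon^2)$ |
| EF14-SGD | $(1,1)$ | extra assumptions | $\Theta\big(\mathcal T_2+\frac{L\delta\zeta}{\alpha\varepsilon^3}+\frac{L^2\delta^2}{\alpha\varepsilon^4}\big)$ |
| EF21-SGDM | $(1,1)$ | $O(\mathcal T_2)$ | $\Theta(\mathcal T_2)$ |
| EF21-SGD2M | $(1,2)$ | $O(\mathcal T_3)$ | $\Theta(\mathcal T_3)$ |
| EF14 or EF21, any linear momentum | $(1,\infty)$ | $\Omega(\mathcal T_\infty)$ | $\Omega(\mathcal T_3)$ |
| Ladder-$k$ (new) | $(\lfloor k/2\rfloor,\lceil k/2\rceil)$ | none | $\Theta_k(\mathcal T_k)$ |

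## 3 Main Results

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\delta$.

**Assumption 2.** Each sample gives an unbiased estimate $\nabla f_i(x,\xi)$ of $\nabla f_i(x)$ with variance at most $\sigma^2$, where $\sigma>0$. Samples are independent.

### 3.1 One template for error feedback

**Definition 2 (Linear feedback method).** Let $\bar g_i$ be the optional initial gradient of worker $i$. In round $t=1,2,\dots$, the server broadcasts $x^t$. Worker $i$ averages $B$ fresh stochastic gradients at $x^t$ into $G_i^t$ and sends

$$c_i^t=\mathcal C(w_i^t),\qquad w_i^t=\lambda_t\bar g_i+\sum_{j=0}^{t-1}a_jG_i^{t-j}-\sum_{j=1}^{t-1}b_jc_i^{t-j}. \tag{1}$$

The batch size and the real sequences $a,b,\lambda$ may depend on $L,\delta,\sigma,\alpha,n,\varepsilon$.

The server may use any *zero-respecting* rule. This means that a coordinate of $x^t-x^0$, or of $\hat x-x^0$, can be nonzero only if it was nonzero in a message already received.

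Put $A_\tau=\sum_{j<\tau}|a_j|$. The method has **type $(m,p)$** if

$$|b_j|\le(1+\alpha j)^{m-1}\ \text{ for all } j,\qquad A_\tau/\tau^p\ \text{ is nonincreasing in }\tau\ge1 .$$

The integers $m$ and $p$ are the *feedback order* and the *momentum degree*. The value $p=\infty$ places no restriction on $a$.

Any worker that updates its buffers linearly with constant scalar coefficients has the form (1). The server may use stepsize schedules, momentum, clipping or Adam. The main examples are as follows.

- EF14-SGD has $a_j=b_j=1$, so its type is $(1,1)$.
- EF21-SGD has $a=(1,0,0,\dots)$ and $b_j=1$, so its type is $(1,0)$.
- EF21 with $p$ successive momenta has $b_j=1$ and $a_j=\eta^p\binom{j+p-1}{p-1}(1-\eta)^j$. Its type is $(1,p)$. Indeed, $A_\tau/\binom{\tau+p-1}{p}$ is a running weighted average of a nonincreasing sequence, and $\binom{\tau+p-1}{p}/\tau^p$ is nonincreasing.
- EControl with parameter $\eta\le\alpha$ has $a=(1,\eta,\eta,\dots)$ and $b_j=1+\eta j$, so its type is $(2,1)$.

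### 3.2 Why momentum stops helping

All lower bounds except Proposition 2 assume

$$\alpha\le\tfrac12,\qquad L\delta\ge42240\,\varepsilon^2. \tag{2}$$

**Theorem 1.** Let (2) hold. Let $m\ge1$, $1\le p\le\infty$ and $k=\min\{2p,2m+1\}$. Suppose a method of type $(m,p)$ achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ after $T$ rounds, for all problems satisfying Assumptions 1 and 2 in all dimensions, and for all $\alpha$-contractive compressors. Then

$$BT\ge c\,2^{-m}\,\mathcal T_k ,$$

where $c>0$ is an absolute constant. The hard problems have $f_1=\dots=f_n$.

The idea is that gradient noise leaves a backlog of unsent information in $w_i^t$. A contractive compressor may hold back a new descent direction for as long as it is smaller than this backlog. Momentum shrinks the backlog, but it also slows the growth of the new direction. Lemma 2 shows that the feedback order limits how favorable this trade can be. Every worker experiences the same delay, so adding workers does not shorten it.

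For $m=1$ we have $k\le3$ whatever the filter $a$ is. Hence **EF21-SGD2M is optimal among all methods of feedback order one**. Taking $p=1$ shows that it is polynomially better than EF21-SGDM when $s=n$ is large.

The same construction handles EF21 without momentum.

**Proposition 1.** Let (2) hold and $B\le(\sigma/96\varepsilon)^2$. For every $n$ and $T$, there are a problem and an $\alpha$-contractive compressor on which EF21-SGD, with any zero-respecting server, has $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$. Its sample complexity is therefore $\Omega(L\delta\sigma^2/(\alpha\varepsilon^4))$ for every $n$.

### 3.3 Further improvement using higher-order feedback

EF21 predicts that the next momentum vector equals the current estimate, and compresses the prediction error. We let the prediction also follow a learned trend. For order two, with momentum vector $v^t$, the update is

$$c^t=\mathcal C(v^t-g^{t-1}-q^t),\qquad g^t=g^{t-1}+q^t+c^t,\qquad q^{t+1}=q^t+\mu c^t .$$

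The trend $q$ is computed from the messages, so it needs no extra communication.

> **Algorithm 1: Ladder-$k$**, for $k\ge3$.
>
> Set $m=\lfloor k/2\rfloor$, $p=\lceil k/2\rceil$ and $\mu=\alpha/(8m)$.
>
> Initialize $v_{i,1}^0=\dots=v_{i,p}^0=g_i^0=\bar g_i$ and $q_{i,1}^1=\dots=q_{i,m-1}^1=0$.
>
> In round $t=1,2,\dots$:
>
> 1. The server broadcasts $x^t=x^{t-1}-\gamma g^{t-1}$, where $g^{t-1}=\frac1n\sum_ig_i^{t-1}$.
> 2. *Momentum.* Worker $i$ sets $v_{i,0}^t=\nabla f_i(x^t,\xi_i^t)$ and $v_{i,j}^t=(1-\eta)v_{i,j}^{t-1}+\eta v_{i,j-1}^t$ for $j=1,\dots,p$.
> 3. *Prediction.* It forms $\hat g_i^t=g_i^{t-1}+\sum_{j=1}^{m-1}\binom{m-1}{j}q_{i,j}^t$.
> 4. *Compression.* It sends $c_i^t=\mathcal C(v_{i,p}^t-\hat g_i^t)$ and sets $g_i^t=\hat g_i^t+c_i^t$.
> 5. *Trend.* With $q_{i,0}^t=c_i^t$, it sets $q_{i,j}^{t+1}=q_{i,j}^t+\mu q_{i,j-1}^t$ for $j=1,\dots,m-1$.

The server obtains $g^t$ by applying the same linear updates to the averaged messages. Each worker stores $m+p=k$ vectors. Ladder-3 is EF21-SGD2M.

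**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mathcal C$ be $\alpha$-contractive. Run Ladder-$k$ with $0<\eta\le\mu$, stepsize $\gamma=\eta/(2kL)$ and initial batch size $\lceil4k\sigma^2/(L\delta)\rceil$. If $\hat x$ is uniform on $x^0,\dots,x^{T-1}$, then

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{10kL\delta}{\eta T}+\frac{6\eta\sigma^2}{n}+6\mu\sigma^2\Big(\frac\eta\mu\Big)^k .$$

**Corollary 1.** With a suitable $\eta$, Ladder-$k$ has sample complexity $O(k^2\mathcal T_k)$. For $k=3+\lceil\ln n\rceil$, this is $O(\log^2(2n)\,\mathcal T_\infty)$.

**Corollary 2 (The exact hierarchy).** Let (2) hold, $m\ge1$ and $1\le p\le\infty$. The optimal sample complexity of methods of type $(m,p)$ is

$$\Theta_m\left(\frac{L\delta}{\alpha\varepsilon^2}+\frac{L\delta}{\alpha\varepsilon^2}\Big(\frac{\alpha\sigma^2}{\varepsilon^2}\Big)^{1/\min\{2p,\,2m+1\}}+\frac{L\delta\sigma^2}{n\varepsilon^4}\right).$$

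Momentum degree and feedback order must therefore be raised in turn. The types $(1,1)$, $(1,2)$, $(2,2)$, $(2,3)$ give middle terms $\varepsilon^{-3}$, $\varepsilon^{-8/3}$, $\varepsilon^{-5/2}$, $\varepsilon^{-12/5}$. At $s=n$, Ladder-4 already beats every method of order one by a factor $\Omega(n^{1/12})$. With logarithmic $k$, the factor is $\Omega(n^{1/3}/\log^2n)$.

### 3.4 The original error feedback needs no extra assumptions

EF14-SGD starts from $e_i^0=0$ and iterates, for $t\ge0$,

$$w_i^t=e_i^t+\nabla f_i(x^t,\xi_i^t),\quad c_i^t=\mathcal C(w_i^t),\quad e_i^{t+1}=w_i^t-c_i^t,\quad x^{t+1}=x^t-\frac\gamma n\sum_ic_i^t .$$

Placing $\gamma$ inside the compressor amounts to using $\mathcal C(\gamma\,\cdot)/\gamma$, which is also $\alpha$-contractive. Let

$$\frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2\le\zeta^2 .$$

This concerns only the starting point, so a finite $\zeta$ always exists.

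Call a server *sign-respecting* if each coordinate of its step is a combination, with nonpositive coefficients, of that coordinate of the averaged messages so far. This includes Polyak and Nesterov momentum, Adam without weight decay, and all nonnegative server stepsize schedules.

**Theorem 3.** Let Assumptions 1 and 2 hold and $\varepsilon^2\le L\delta$. With a suitable constant stepsize and a uniformly sampled iterate as output, EF14-SGD has sample complexity

$$O\left(\frac{L\delta\sigma^2}{n\varepsilon^4}+\frac{L^2\delta^2}{\alpha\varepsilon^4}+\frac{L\delta\zeta}{\alpha\varepsilon^3}+\frac{L\delta\sigma}{\sqrt\alpha\,\varepsilon^3}\right).$$

If $n\ge2$ and (2) holds, a matching lower bound holds, even when the server step is replaced by any sign-respecting rule.

So EF14 has the optimal exponent $\varepsilon^{-4}$ for stochastic problems. However, its second term does not decrease with $n$ and remains when gradients are exact, a case in which EF21 needs only $O(\varepsilon^{-2})$ rounds. This gap appears already for Top1 in the plane.

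**Proposition 2.** Let $n=d=2$, $\gamma>0$ and $1\le T\le(L\delta/52\varepsilon^2)^2$. There is a problem satisfying Assumption 1, with $\zeta=0$, on which EF14 with exact gradients and Top1 has $\|\nabla f(x^t)\|=2\varepsilon$ for all $t\le T$.

### 3.5 Scope

Theorem 1 is a worst case over contractive compressors, the class for which the upper bounds are stated. It remains true for sparsifiers (Remark 1), but we have not proved it for Top$K$ specifically.

The template (1) excludes nonlinear workers, time-varying worker coefficients, and estimators that evaluate one sample at two points. NEOLITHIC, for example, lies outside it. We use a common smoothness constant for all workers, and we report no experiments.

## A The Hard Function

For $z\in\mathbb R^N$, let $\operatorname{prog}(z)$ be the largest index of a nonzero entry, with $\operatorname{prog}(0)=0$. Carmon et al. (2020) introduced

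$$\bar F(z)=-\Psi(1)\Phi(z_1)+\sum_{j=2}^N\big[\Psi(-z_{j-1})\Phi(-z_j)-\Psi(z_{j-1})\Phi(z_j)\big].$$

Here $\Psi(r)=\exp(1-(2r-1)^{-2})$ for $r>1/2$ and $\Psi(r)=0$ otherwise, while $\Phi(r)=\sqrt e\int_{-\infty}^re^{-t^2/2}dt$. Lemma 2 of Arjevani et al. (2023) gives:

- $\bar F(0)-\inf\bar F\le12N$, and $\nabla\bar F$ is $152$-Lipschitz;
- $\|\nabla\bar F\|_\infty\le23$ and $\operatorname{prog}(\nabla\bar F(z))\le\operatorname{prog}(z)+1$;
- $\|\nabla\bar F(z)\|\ge1$ whenever $z_N=0$.

Since $\Psi$ and $\Phi$ are nonnegative and nondecreasing, we also have $\partial_1\bar F\le0$.

Set $\rho=704\varepsilon/L$ and $N=\lfloor L\delta/(21120\varepsilon^2)\rfloor$. By (2), $N\ge2$ and $N-1=\Omega(L\delta/\varepsilon^2)$.

**Lemma 1.** There is $f_0:\mathbb R^N\to\mathbb R$ such that:

- (a) $\nabla f_0$ is $L/2$-Lipschitz and $f_0(0)-\inf f_0\le\delta$.
- (b) $\|\nabla f_0\|_\infty\le48\varepsilon$ and $\operatorname{prog}(\nabla f_0(z))\le\operatorname{prog}(z)+1$.
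- (c) $\|\nabla f_0(z)\|\ge2\varepsilon$ whenever $z_N=0$.
- (d) $\partial_1f_0\le0$. If $\operatorname{prog}(z)\le1$ and $z_1\le\rho N$, then $\operatorname{prog}(\nabla f_0(z))\le1$.

*Proof.* We lengthen the first link of the chain, which is needed only for (d). Let $\ell(0)=0$ and $\ell'(r)=\min\{1,\max\{0,r\}\}$. Define

$$F(z)=\bar F\big(\ell(z_1-N),z_2,\dots,z_N\big)+\ell(N+2-z_1),\qquad f_0(z)=2\varepsilon\rho\,F(z/\rho).$$

The gradient of $F$ is Lipschitz with constant $152+23+1=176$. Also $\|\nabla F\|_\infty\le24$ and $F(0)-\inf F\le13N+3/2\le15N$. Rescaling and the properties of $\bar F$ give (a), (b) and (d).

For (c), if $z_1\le N+1$ then $\partial_1F\le-1$. Otherwise $\ell'(z_1-N)=1$, so $\nabla F$ is a gradient of $\bar F$, at a point with last coordinate zero, plus a nonpositive multiple of the first basis vector. As $\partial_1\bar F\le0$, its norm is at least $1$. ∎

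## B The Lower Bound (Proof of Theorem 1 and Proposition 1)

Write $x=(z,y)\in\mathbb R^N\times\mathbb R^D$ with $D=16nT$. Take $x^0=0$ and $f_i(x)=f_0(z)$ for all $i$. By Lemma 1(c), the method fails if $\hat z_N=0$ with probability at least $3/4$.

Let $J_t$ be the maximum of $1$ and the largest $z$-index that is nonzero in a message received by the end of round $t$. Then $J_0=1$. None of the compressors below enlarges a support. By induction, using Lemma 1(b),

$$\operatorname{prog}(z^t)\le J_{t-1},\qquad\operatorname{prog}(w^t_{i,z})\le J_{t-1}+1,\qquad J_t\le J_{t-1}+1 .$$

If $J_T<N$, then $\hat z_N=0$.

**Part I. The two classical terms.** These arguments follow Huang et al. (2022) and Arjevani et al. (2023).

First, use exact gradients. Let the compressor return its input with probability $\alpha$ and zero otherwise, with one coin shared by all workers. Then $\mathbb E[J_T-1]\le\alpha T$. By Markov's inequality, success requires

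$$T>\frac{N-1}{4\alpha}. \tag{3}$$

Second, use the identity compressor. Let the oracle multiply entry $\operatorname{prog}(z)+1$ of the gradient, when it exists, by $\beta/\pi$. Here $\beta$ is Bernoulli with mean $\pi=\min\{1,(48\varepsilon/\sigma)^2\}$. This oracle satisfies Assumption 2.

After initialization, the largest index seen in any stochastic gradient is at most $1$. It rises by at most one per round, and only if one of the $nB$ coins of that round equals $1$. By Markov's inequality, success requires

$$BT>\frac{N-1}{4n\pi}\ge\frac{(N-1)\sigma^2}{4n(48\varepsilon)^2}. \tag{4}$$

**Part II. A compressor that hides the newest direction.** Now let the stochastic gradient be $(\nabla f_0(z),\xi)$ with $\xi\sim\mathcal N(0,\frac{\sigma^2}{D}I_D)$. Define

$$\mathcal C(w_z,w_y)=(w_z',\,2\alpha w_y). \tag{5}$$

The vector $w_z'$ is $w_z$ with its last nonzero entry set to zero if that entry has magnitude at most $\|w_y\|$. Otherwise $w_z'=w_z$.

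Let $\omega$ be the removed entry, with $\omega=0$ if none is removed. Since $\omega^2\le\|w_y\|^2$,

$$\|\mathcal C(w)-w\|^2\le\omega^2+(1-2\alpha)\|w_y\|^2\le(1-\alpha)(\omega^2+\|w_y\|^2)\le(1-\alpha)\|w\|^2 .$$

So $\mathcal C$ is $\alpha$-contractive.

**Part III. The size of the backlog.** On the $y$-block, recursion (1) is linear and does not depend on the server. Define $h$ and $\bar h$ by

$$h_j+2\alpha\sum_{l=1}^jb_lh_{j-l}=a_j,\qquad\bar h_\tau=\Big(\sum_{j<\tau}h_j^2\Big)^{1/2}. \tag{6}$$

Then $w_{i,y}^t$ equals $\sum_{j<t}h_jG_{i,y}^{t-j}$ plus a deterministic multiple of the independent vector $\bar g_{i,y}$. It is therefore a centered isotropic Gaussian with total variance at least $\sigma^2\bar h_t^2/B$.

Chebyshev's inequality gives $\mathbb P(\chi_D^2<D/4)\le4/D$. By a union bound, with probability at least $3/4$,

$$\|w_{i,y}^t\|\ge\frac{\sigma\,\bar h_t}{2\sqrt B}\qquad\text{for all }i\le n,\ t\le T. \tag{7}$$

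**Part IV. The delay per coordinate.** Assume (7). Let $t_j$ be the first time at which $J_t=j$, so $t_1=0$. Entry $j+1$ vanishes in $\bar g_i$ and in every gradient computed up to round $t_j$.

Consider round $t=t_j+\tau\le T$, and suppose entry $j+1$ has not yet been sent. By (1) and Lemma 1(b), that entry of $w_i^t$ has magnitude at most $48\varepsilon A_\tau$. If it is nonzero, it is the last nonzero entry of $w^t_{i,z}$. Since $\bar h_t\ge\bar h_\tau$, every worker's compressor removes it whenever

$$A_\tau\le R\,\bar h_\tau,\qquad R:=\frac{\sigma}{96\,\varepsilon\sqrt B}. \tag{8}$$

Suppose (8) holds for all integers $1\le\tau\le\tau^*$. Then each increase of $J$ takes more than $\tau^*$ rounds, and success requires $T>(N-1)\tau^*$.

Put $V=(\alpha R^2/4^{m+1})^{1/k}$. If $V\ge1$, Lemma 2 below gives (8) with $\tau^*=V/(2\alpha)$. If $V<1$, we use (3). In both cases,

$$T>\frac{(N-1)V}{4\alpha}.$$

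Since $k\ge2$ and $B\ge1$,

$$BV=B^{1-1/k}\Big(\frac{s}{96^2\,4^{m+1}}\Big)^{1/k}\ge\frac{s^{1/k}}{96\cdot2^{m+1}} .$$

This gives the middle term. Together with (3) and (4), it proves Theorem 1. ∎

For EF21-SGD we have $A_\tau=1=h_0\le\bar h_\tau$. If $B\le(\sigma/96\varepsilon)^2$, then $R\ge1$ and (8) holds for every $\tau$. On the event (7), the second coordinate is never sent. For larger $B$, multiply (3) by $B$. This proves Proposition 1. ∎

**Remark 1.** In (5), one may replace $2\alpha w_y$ by keeping each entry of $w_y$ independently with probability $2\alpha$. The result is a sparsifier, and the contraction calculation holds in expectation.

The conditional mean of $w^t_{i,y}$ given the gradient noise obeys the linear recursion of Part III. Hence $\mathbb E\|w_{i,y}^t\|^2\ge\sigma^2\bar h_t^2/B$. The entries of $\sqrt D\,w_{i,y}^t$ are i.i.d., with a law independent of $D$. For large $D$, the law of large numbers gives (7) with probability at least $3/4$, and the rest of the proof is unchanged.

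### B.1 Controlling the signal by the backlog

**Lemma 2.** For a method of type $(m,p)$, with $k=\min\{2p,2m+1\}$ and $\tau\ge1$,

$$A_\tau\le2^{m+1}\alpha^{-1/2}\max\{1,2\alpha\tau\}^{k/2}\,\bar h_\tau .$$

*Proof.* Take absolute values in (6), sum over $j<\tau$, and apply Cauchy–Schwarz:

$$A_\tau\le\Big(1+2\alpha\sum_{l=1}^{\tau-1}|b_l|\Big)\sqrt\tau\,\bar h_\tau\le2(1+\alpha\tau)^m\sqrt\tau\,\bar h_\tau . \tag{9}$$

Considering $\alpha\tau\le1$ and $\alpha\tau>1$ separately gives the claim for $k=2m+1$.

For $k=2p$, let $\tau_0=\min\{\tau,\lfloor1/\alpha\rfloor\}$, so that $\tau/\tau_0\le\max\{1,2\alpha\tau\}$. The degree condition and (9) at $\tau_0$ give

$$A_\tau\le(\tau/\tau_0)^pA_{\tau_0}\le\max\{1,2\alpha\tau\}^p\,2^{m+1}\alpha^{-1/2}\,\bar h_{\tau_0}.$$

Finally, $\bar h_{\tau_0}\le\bar h_\tau$. ∎

## C Ladder-$k$ (Proof of Theorem 2 and Corollaries 1 and 2)

For a random sequence $X=(X^0,\dots,X^{T-1})$, extended by zero to negative times, put

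$$\|X\|_T^2=\sum_{t<T}\mathbb E\|X^t\|^2 .$$

All sequences below have finite norm, by induction on $t$. Let $Z$ be the delay operator, $(ZX)^t=X^{t-1}$. For $0<\theta\le1$, define the commuting causal filters

$$\Delta=1-Z,\qquad M_\theta=\frac{\theta}{1-(1-\theta)Z},\qquad H_\theta=\frac{1-Z}{1-(1-\theta)Z}.$$

They satisfy

$$\Delta M_\theta=\theta H_\theta,\qquad1-M_\theta=\tfrac{1-\theta}{\theta}\,M_\theta\Delta,\qquad\Delta(1-H_\theta)=\theta ZH_\theta . \tag{10}$$

We use three facts.

- **(F1)** $\|M_\theta\|\le1$, since its kernel is nonnegative and sums to one.
- **(F2)** The squared $\ell_2$ norm of that kernel is at most $\theta$. So $\|M_\theta X\|_T\le\sigma\sqrt{\theta T}$ for martingale differences $X^t$ of variance at most $\sigma^2$.
- **(F3)** If $\theta\le\mu$ and $j\le m$, then $\|H_\theta^j\|\le2$.

To verify (F3), note that $|1-(1-\theta)z|^2=\theta^2+(1-\theta)|1-z|^2$ on the unit circle. By Parseval's identity and causality, $\|H_\theta\|\le2/(2-\theta)\le1+\theta$. Finally, $(1+\mu)^m\le e^{1/8}$.

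**Part I. The algorithm in filter form.** For $t\ge1$, let

$$\phi_i^t=\nabla f_i(x^t)-\bar g_i,\qquad\psi_i^t=\nabla f_i(x^t,\xi_i^t)-\nabla f_i(x^t).$$

Let $w_i^t=v_{i,p}^t-\hat g_i^t$ and $r_i^t=w_i^t-c_i^t$. All these sequences, and $c_i$, are zero at $t=0$. Step 2 gives

$$u_i:=v_{i,p}-\bar g_i=M_\eta^p(\phi_i+\psi_i).$$

Step 5 gives $q_{i,j}=(\mu Z/\Delta)^jc_i$. By steps 3 and 4,

$$\Delta(g_i-\bar g_i)=(1+\mu Z/\Delta)^{m-1}c_i=H_\mu^{1-m}c_i .$$

Also $r_i=v_{i,p}-g_i$. With $Q=\Delta H_\mu^{m-1}$, we obtain

$$g_i=\bar g_i+u_i-r_i,\qquad c_i=Q(u_i-r_i). \tag{11}$$

**Part II. Controlling the drift of the gradients.** Let $\nu^2=L\delta/(4k)$, so that $\mathbb E\|\bar g_i-\nabla f_i(x^0)\|^2\le\nu^2$.

The sequence $\Delta\phi_i$ is the sum of two parts. One is the impulse $\nabla f_i(x^0)-\bar g_i$ at time $1$. The other consists of the increments $\nabla f_i(x^t)-\nabla f_i(x^{t-1})$, each of norm at most $\gamma L\|g^{t-1}\|$. By (F1) and the kernel bound in (F2),

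$$\|M_\eta\Delta\phi_i\|_T\le\Lambda:=\sqrt\eta\,\nu+\gamma L\|g\|_T .$$

Using (10), (F1) and (F3), it follows that

$$\|(1-M_\eta^p)\phi_i\|_T\le\frac{p\Lambda}{\eta},\qquad\|QM_\eta^p\phi_i\|_T\le2\Lambda . \tag{12}$$

**Part III. Controlling the compression error.** By the first identity in (10),

$$QM_\eta^p=\mu\,(\eta/\mu)^m\,H_\eta^m\,M_\mu^{m-1}M_\eta^{p-m}.$$

If $k=2m+1$, this product contains a factor $M_\eta$. If $k=2m$, then $m\ge2$ and it contains a factor $M_\mu$. Apply (F2) to that factor, and (F1) and (F3) to the others. In both cases,

$$\|QM_\eta^p\psi_i\|_T\le2\mu\,(\eta/\mu)^{k/2}\sigma\sqrt{\mu T}.$$

Lemma 3 below, together with (12) and $\eta\le\mu$, gives

$$\|r_i\|_T\le\frac\Lambda\eta+(\eta/\mu)^{k/2}\sigma\sqrt{\mu T}. \tag{13}$$

**Part IV. Combining with the descent lemma.** Drop the index $i$ for averages over workers. By (11), for $t\ge1$,

$$g^t-\nabla f(x^t)=\big((M_\eta^p-1)\phi+M_\eta^p\psi-r\big)^t .$$

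At $t=0$, the error has root mean square at most $\nu$. The averaged noise has variance at most $\sigma^2/n$. Since $p+1\le k$, (12) and (13) give

$$\|g-\nabla f(x)\|_T\le\nu+\frac{k\Lambda}\eta+\sigma\sqrt{\eta T/n}+(\eta/\mu)^{k/2}\sigma\sqrt{\mu T}.$$

By the choice of $\gamma$ and $\nu$, the first two terms sum to at most $\frac12\|g\|_T+\sqrt{kL\delta/\eta}$. Therefore

$$\|g-\nabla f(x)\|_T^2\le\tfrac12\|g\|_T^2+6\Big(\frac{kL\delta}\eta+\frac{\eta\sigma^2T}n+\mu\sigma^2T(\eta/\mu)^k\Big).$$

The descent lemma (Li et al., 2021) states that

$$f(x^{t+1})\le f(x^t)-\tfrac\gamma2\|\nabla f(x^t)\|^2-\tfrac\gamma2(1-\gamma L)\|g^t\|^2+\tfrac\gamma2\|g^t-\nabla f(x^t)\|^2 .$$

Sum it over $t<T$, using $\gamma L\le1/2$ and $2\delta/\gamma=4kL\delta/\eta$. The terms in $\|g\|_T^2$ cancel, and Theorem 2 follows. ∎

*Proof of Corollary 1.* Take

$$\eta=\min\Big\{\mu,\ \frac{n\varepsilon^2}{18\sigma^2},\ \mu\Big(\frac{\varepsilon^2}{18\mu\sigma^2}\Big)^{1/k}\Big\},\qquad T=\Big\lceil\frac{30kL\delta}{\eta\varepsilon^2}\Big\rceil .$$

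Each term in Theorem 2 is then at most $\varepsilon^2/3$. The first claim follows from $1/\mu\le4k/\alpha$ and $18\mu\le3\alpha$. If $k\ge\ln n$, then $s^{1/k}=n^{1/k}(s/n)^{1/k}\le e(1+s/n)$, which gives the second. ∎

*Proof of Corollary 2.* By (11), $w_i=u_i-(Q^{-1}-1)c_i$. Expanding $Q^{-1}=\Delta^{-1}(1+\mu Z/\Delta)^{m-1}$ gives

$$b_j=\sum_l\binom{m-1}l\binom jl\mu^l\le(1+\mu j)^{m-1}.$$

So Ladder-$k$ has type $(\lfloor k/2\rfloor,\lceil k/2\rceil)$. Types are nested, so it belongs to every class $(m,p)$ with $\min\{2p,2m+1\}=k$.

For $k=2$, use EF21-SGDM. Its complexity is $O\big(\frac{L\delta}{\alpha\varepsilon^2}(1+s^{1/3}+s^{1/2}+s/n)\big)=O(\mathcal T_2)$ by Corollary 2 of Fatkhullin et al. (2023). Theorem 1 supplies the matching lower bounds. ∎

### C.1 Stability of higher-order feedback

**Lemma 3.** $\|r_i\|_T\le\frac4\alpha\|Qu_i\|_T\le\frac1{2\mu}\|Qu_i\|_T$.

*Proof.* By the last identity in (10),

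$$1-Q=Z+\Delta(1-H_\mu^{m-1})=Z\Big(1+\mu\sum_{j=1}^{m-1}H_\mu^j\Big).$$

Hence (F3) gives $\|1-Q\|\le1+2m\mu=1+\alpha/4$. By (11), $w_i=r_i+c_i=(1-Q)r_i+Qu_i$. Apply Definition 1 conditionally in each round:

$$\|r_i\|_T\le(1-\tfrac\alpha2)\|w_i\|_T\le(1-\tfrac\alpha4)\|r_i\|_T+\|Qu_i\|_T .$$

Rearranging completes the proof. ∎

## D EF14-SGD (Proof of Theorem 3 and Proposition 2)

### D.1 The upper bound

Let $G^2=\frac1n\sum_i\|\nabla f_i(x^0)\|^2$, so that $G^2\le\zeta^2+2L\delta$. Define

$$S=\|\nabla f(x)\|_T^2,\qquad\mathcal E=\frac1n\sum_i\|e_i\|_T^2,\qquad W=\frac1n\sum_i\|\nabla f_i(x)\|_T^2 .$$

Assume for now that

$$\gamma L\le\alpha/6,\qquad\gamma^2L^2T\le\alpha/16. \tag{14}$$

**Part I. Two standard estimates.** Following Stich and Karimireddy (2020), let $\tilde x^t=x^t-\gamma e^t$, where $e^t$ is the average error. Then $\tilde x^{t+1}=\tilde x^t-\gamma(\nabla f(x^t)+\psi^t)$, where $\psi^t$ is the average noise. Smoothness gives

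$$\mathbb Ef(\tilde x^{t+1})\le\mathbb Ef(\tilde x^t)-\frac\gamma4\mathbb E\|\nabla f(x^t)\|^2+\frac{\gamma^3L^2}2\mathbb E\|e^t\|^2+\frac{\gamma^2L\sigma^2}{2n}.$$

Contraction and Young's inequality give

$$\mathbb E\|e_i^{t+1}\|^2\le(1-\tfrac\alpha2)\mathbb E\|e_i^t\|^2+\tfrac2\alpha\mathbb E\|\nabla f_i(x^t)\|^2+\sigma^2 .$$

Summing both inequalities yields

$$S\le\frac{4\delta}\gamma+\frac{2\gamma L\sigma^2T}n+2\gamma^2L^2\mathcal E,\qquad\mathcal E\le\frac{4W}{\alpha^2}+\frac{2\sigma^2T}\alpha. \tag{15}$$

**Part II. Controlling local gradients by the distance travelled.** Earlier analyses bound $W$ by assumption. We instead use

$$\|\nabla f_i(x^t)\|\le\|\nabla f_i(x^0)\|+L\|x^t-x^0\|,\qquad x^t-x^0=\gamma e^t-\gamma\sum_{j<t}\nabla f(x^j)-\gamma\sum_{j<t}\psi^j .$$

Square, take expectations and sum over $t$:

$$W\le4TG^2+4\gamma^2L^2\big(\mathcal E+T^2S+T^2\sigma^2/n\big).$$

Insert this into (15). Since $16\gamma^2L^2/\alpha^2\le1/2$,

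$$\mathcal E\le\frac{32}{\alpha^2}\Big(TG^2+\gamma^2L^2T^2\big(S+\sigma^2/n\big)\Big)+\frac{4\sigma^2T}\alpha .$$

In the resulting bound on $S$, the coefficient of $S+\sigma^2/n$ is $64\gamma^4L^4T^2/\alpha^2$. By (14), it is at most $\min\{1/4,\gamma LT\}$. Rearranging gives

$$\frac ST\le\frac{6\delta}{\gamma T}+\frac{4\gamma L\sigma^2}n+\gamma^2L^2\Big(\frac{86G^2}{\alpha^2}+\frac{11\sigma^2}\alpha\Big).$$

Choose

$$\gamma L=\frac1{208}\min\Big\{\frac{\alpha\varepsilon^2}{L\delta},\ \frac{n\varepsilon^2}{\sigma^2},\ \frac{\alpha\varepsilon}G,\ \frac{\sqrt\alpha\,\varepsilon}\sigma\Big\},\qquad T=\Big\lceil\frac{12\delta}{\gamma\varepsilon^2}\Big\rceil .$$

Then $T\le13\delta/(\gamma\varepsilon^2)$, so (14) holds, and $S/T\le\varepsilon^2$. Since $G\le\zeta+\sqrt2\,L\delta/\varepsilon$, this $T$ has the stated order. ∎

### D.2 The lower bound

Theorem 1 with type $(1,1)$ gives the two terms involving $\sigma$. For the other two, use exact gradients, a scalar $y$, and the compressor (5). Since $n\ge2$, we can choose $\chi_i$ with $\sum_i\chi_i=0$ and $\frac12\le|\chi_i|\le1$. Set

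$$f_i(z,y)=f_0(z)+\frac{\chi_i}2\,y\,(\zeta+Lz_1).$$

These functions are $L$-smooth, their average is $f_0$, and their dissimilarity at $0$ is at most $\zeta$.

The following statements hold in every round, by induction.

- The $y$-entries of the messages are proportional to $\chi_i$. They average to zero, so $y$ stays zero and all workers have $z$-gradient $\nabla f_0$.
- The first $z$-entry of every message is nonpositive, by Lemma 1(d) and because (5) either passes or removes it. So a sign-respecting server never decreases $z_1$.

Let $t_1$ be the last round with $z_1\le\rho N$. By Lemma 1(d), the second gradient entry vanishes up to that round. If $z_1$ never exceeds $\rho N$, the method fails. For $j\ge2$, define $t_j$ as in Appendix B.

The derivative $\partial_yf_i$ never changes sign. After round $t_1$, its magnitude is at least

$$\Gamma=\frac{\zeta+L\rho N}{4}=\frac\zeta4+176\,\varepsilon N .$$

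Hence, in round $t_j+\tau$,

$$|w_{i,y}|\ge\Gamma\sum_{l<\tau}(1-2\alpha)^l\ge\frac{\Gamma\tau}{1+2\alpha\tau}.$$

As long as entry $j+1$ has not been sent, it has magnitude at most $48\varepsilon\tau$. Since $\Gamma\ge96\varepsilon$, it is removed for all $\tau\le\Gamma/(192\alpha\varepsilon)$. Success therefore requires

$$T>\frac{(N-1)\Gamma}{192\,\alpha\varepsilon}=\Omega\Big(\frac{L\delta\zeta}{\alpha\varepsilon^3}+\frac{L^2\delta^2}{\alpha\varepsilon^4}\Big).\qquad∎$$

### D.3 Top1 in the plane

As in Drori and Shamir (2020), we generate the trajectory first and then fit a function to it. Run EF14 from the origin, giving the two workers the gradients $(-2\varepsilon,\pm Lz/2)$ at the point $(z,0)$.

With a common tie-breaking rule, both workers select the same coordinate. So $y$ stays zero and $z$ is nondecreasing, with $z^t\le2\varepsilon\gamma t$. The $y$-entry of $w_i^t$ has magnitude at least $Lz^t/2$. Therefore every nonzero move from a point $z$ has length at least $\gamma Lz/2$.

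Let $\mathcal V=(-\infty,0]\cup\{z^0,\dots,z^T\}$, and define

$$\varphi'(z)=-2\varepsilon+\min\big\{4\varepsilon,\ \tfrac L2\operatorname{dist}(z,\mathcal V)\big\},\qquad f_{1,2}(z,y)=\varphi(z)\pm\tfrac L2zy .$$

These functions are $L$-smooth and reproduce the trajectory. The gradient of their average has norm $2\varepsilon$ at every iterate. It remains to bound the initial suboptimality.

Call a gap of $\mathcal V$ *long* if its length is at least $16\varepsilon/L$, including the final unbounded gap. On a long gap, $\varphi$ stays above its value at the left endpoint minus $4\varepsilon^2/L$, and it has no net decrease across the gap.

Any other gap starts below $32\varepsilon/(\gamma L^2)$. All such gaps therefore end by

$$z^*=\min\Big\{2\varepsilon\gamma T,\ \frac{32\varepsilon}{\gamma L^2}+\frac{16\varepsilon}L\Big\}\le\frac{(8\sqrt T+16)\,\varepsilon}L .$$

Consequently,

$$\varphi(0)-\inf\varphi\le2\varepsilon z^*+\frac{4\varepsilon^2}L\le\frac{52\sqrt T\,\varepsilon^2}L\le\delta .\qquad∎$$
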